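# How Much Can Packing Be Exploited Online? The Exact Competitive Ratio of Packable Data Caching in the Cloud

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study cost-driven caching in a homogeneous cloud, where items that are requested together can be shipped as a package at a fraction $\alpha$ of their individual price. Transfers are made on demand, and a package must come from one server that holds all of its items. Wu et al. gave a $2/\alpha$-competitive algorithm for packages of two items and claimed that no deterministic algorithm does better. We show that this claim fails for every $\alpha<1$. We then determine the optimal deterministic ratio $R(\alpha)$, taken over all numbers of items and servers, for every $\alpha\in(0,1]$ and every size-dependent price list. It equals $1+1/\alpha$ for $\alpha\ge 1/2$. For smaller $\alpha$ it is piecewise algebraic, has a plateau at every integer from 3 upwards, and grows as $\alpha^{-1/2}+3/2+O(\sqrt\alpha)$. Finally, we locate the optimal randomised ratio within an additive 1. It is $(2\alpha)^{-1/2}+O(1)$.

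## 1 Introduction

A cloud service pays rent for every copy of a data item that it keeps, and a fee for every transfer. When several items are needed together, shipping them as one package lowers the fee. Huang et al. [2] studied this trade-off offline. Wu et al. [1] studied it online, with a pair costing $2\alpha$ times as much as a single item. They proposed the *PackCache* algorithm with competitive ratio $2/\alpha$ and stated a matching lower bound [1, Theorem 2].

That lower-bound argument considers only copies that are kept for the full break-even period unless they are requested again. It does not cover algorithms that delete earlier, and so it leaves open how far the ratio can be improved.

The answer depends on a constraint that is absent from single-item caching: *a package needs a server on which its items are stored together*. An algorithm can guarantee such a server by keeping all items at a home server for ever, but then it pays rent that the offline optimum may avoid. If it gives up the home server, the adversary can scatter the items and deny it the discount. We compute the price of both choices and prove that no deterministic compromise beats the better one.

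Our contributions, in the model of Section 3, are as follows.

- We give an algorithm, *LeaseCache*, that is $R(\alpha)$-competitive for all numbers of items and servers (Theorem 1). At the value $\alpha=0.8$ used in [1], the ratio drops from $2.5$ to $2.25$. As $\alpha\to0$, it drops from $2/\alpha$ to about $1/\sqrt\alpha$.
- We prove a matching lower bound for every $\alpha\in(0,1]$ and every maximum package size (Theorem 2). It uses many items and servers and assumes that all packages are available. For pairs, it also holds under a sufficiently small minimum support.
- We show that copying single items ahead of demand improves the optimal ratio by less than 1 (Corollary 1), and that randomisation gains a factor tending to $\sqrt2$ as $\alpha\to0$ (Theorem 3).

Section 2 reviews related work, and Section 3 fixes the model. Section 4 presents the algorithm and the lower bound. Section 5 examines the effect of the parameters and modelling choices, and Section 6 concludes.

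## 2 Related Work

Cost-driven caching of a single item was studied offline by Veeravalli [4] and online by Wang et al. [5], [6], whose anticipatory caching underlies PackCache. Zuo et al. gave a randomised algorithm with ratio $1+\sqrt2/2$ [7]. They also showed that no deterministic algorithm achieves ratio 2 once storage prices differ between servers [8]. None of these works has a discount for joint transfers.

Packing was introduced in [2] and brought online in [1]. Sarkar et al. [3] extended it to larger bundles, priced by a base fee plus a fee per item. Their system has a persistent cloud copy and ships whole cliques, including unrequested items, so their bounds concern a different model. Our results cover their price list within the model of [1]. Block-aware caching [9] and file-bundle caching [10] also treat groups of items, but with a fixed capacity in place of rent.

Several of our ingredients are known. Zuo et al. [11] shorten the retention period of a single item to a fraction $\alpha$ of the break-even time and prove a robustness bound of $1+1/\alpha$. There $\alpha$ measures distrust in predictions. The simpler mode of our algorithm uses the same balance. Letting copies age only when the cache is crowded follows the spirit of Young's Landlord algorithm [12], and rental costs were combined with paging by Khare and Young [13]. Requesting what has just been evicted is the adversary of Sleator and Tarjan [14]. Our random leases adapt the ski-rental distribution of Karlin et al. [15]. To our knowledge, the function $R(\alpha)$ and the two-phase lower bound are new.

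## 3 Problem Formulation

### 3.1 Problem Model

There are $k$ items and $m$ servers $s_1,\dots,s_m$. Initially, each item is stored only at $s_1$. A copy may be deleted at any time, provided that the item keeps at least one copy. A request $r=\langle s,t,D_r\rangle$ asks at time $t$ for a set $D_r$ of at most $W$ items, all of which must then be present at server $s$.

As in the service procedure of [1], transfers obey two rules.

- **On demand.** A transfer takes place when a request arrives. It carries a nonempty set $P\subseteq D_r$ to the requesting server.
- **Common source.** The set $P$ is sent from one other server, which holds all of $P$.

A request may use several transfers. A package may include a requested item that is already present. For pairs, this matters only if $\alpha<1/2$, when a pair is cheaper than one item.

Requests may share a time stamp, and are then revealed one by one. This is only a convenience. An algorithm for distinct times can handle ties by simulating a pause of length $\varepsilon2^{-i}$ before the $i$-th request, which raises the optimum by at most $mk\varepsilon$.

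### 3.2 Cost Model

Each copy costs $\mu$ per unit of time, up to the last request. A transfer of $j$ items costs $\lambda p(j)$, where $p(1)=1$ and $p(j)>0$. By rescaling time and cost, we take $\lambda=\mu=1$. The *discount factor* is
$$\alpha=\min_{1\le j\le W}p(j)/j\in(0,1],$$
and $w$ denotes a size that attains the minimum. Thus every transferred item costs at least $\alpha$.

The model of [1] has $W=2$ and $p(2)=2\alpha$. The price list of [3] is $p(j)=1+(j-1)a$, for which small values of $\alpha$ arise naturally.

In [1], only frequently requested pairs may be packed. Our upper bounds allow any rule that decides, from the requests so far, which packages are *available* to both the online and the offline schedule. Single transfers are always available. Our lower bounds take all packages to be available, except in Section 5.2.

### 3.3 Problem Goal

An online algorithm is *$c$-competitive* if its cost is at most $c\cdot\mathrm{OPT}+b$ on every request sequence, where $b$ may depend on $m$ and $k$. The *optimal ratio* is the infimum of the values $c$ that are achievable for all $m$ and $k$.

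To state it, we associate with each real $c\ge1$ the quantities
$$n=\lfloor c\rfloor,\qquad \beta=1+\frac1n,\qquad \theta=\frac{(c-1)\alpha}{\beta},\qquad g(c)=(c-1)\Big(\frac c\beta-1\Big).\tag{1}$$
Note that $(c-\beta)\theta=\alpha g(c)$. The function $g$ is nonpositive on $[1,2)$. On $[2,\infty)$ it is increasing, right-continuous and unbounded. Define
$$H(\alpha)=\min\{c\ge2:\ \alpha g(c)\ge1\},\qquad R(\alpha)=\min\Big\{1+\frac1\alpha,\ H(\alpha)\Big\}.\tag{2}$$
Section 5.1 gives a closed form.

## 4 An Optimal Online $R(\alpha)$-Competitive Algorithm

LeaseCache gives each requested copy a lease. Leases are measured on a separate clock for each item, and that clock stops whenever the item has few copies. The algorithm uses whichever of two modes has the smaller value of $c$.

- **Roaming mode:** $c=1+1/\alpha$, $\beta=1$ and $\theta=\alpha$. Each initial copy receives a lease at time 0.
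- **Home mode:** $c=H(\alpha)$, with $\beta$ and $\theta$ as in (1). The copies at $s_1$ are permanent and have no leases.

> **Algorithm 1: LeaseCache**
>
> 1. The clock of an item runs at unit speed while the item has more than $c$ copies. Otherwise it is stopped.
> 2. When a request arrives, fetch the missing items. In roaming mode, fetch them individually. In home mode, fetch from $s_1$ a cheapest collection of available packages that covers them.
> 3. Give each requested non-permanent copy a new lease of $\theta$ units of its item's clock.
> 4. While an item has more than $c$ copies and one of their leases has expired, delete one such copy.

### 4.1 Competitive Analysis

We begin with three observations.

**Observation 1.** No item is lost, since a deletion requires more than $c\ge2$ copies.

**Observation 2.** In both modes, $\beta\theta+1\le c\theta$. Moreover, $1+\beta\theta=c\alpha$ in roaming mode, and $\beta\theta=(c-1)\alpha$ in home mode.

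**Observation 3.** While an item's clock is stopped, its rent accrues at rate at most $c$. While the clock runs, the rate is at most $\beta$ times the number of its leased copies, and all of their leases are being consumed. In home mode, this holds because $N\ge n+1$ copies include $N-1\ge N/\beta$ leased ones.

**Theorem 1.** *For all $m$ and $k$, and under any availability rule, LeaseCache costs at most $R(\alpha)\cdot\mathrm{OPT}+k$.*

*Proof.* Fix an offline schedule $\mathcal O$. An *access* is a request together with one of its items. In roaming mode, the initial placement counts as $k$ dummy accesses. In home mode, we ignore accesses at $s_1$, which need neither a transfer nor a lease.

Let $u_a\le\theta$ be the amount consumed of the lease granted at access $a$. Let $\Gamma$ be the total stopped time of all clocks. By Observation 3, the online rent is at most
$$c\Gamma+\beta\sum_a u_a.\tag{3}$$

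*Link* two consecutive accesses of the same item at the same server if $\mathcal O$ keeps that copy throughout the interval between them. If $a$ is linked to its successor, let $v_a$ be the clock time between the two. The schedule $\mathcal O$ holds at least one copy of an item while its clock is stopped, and it holds all the linked copies while the clock runs. Its rent is therefore at least
$$\Gamma+\sum_{a\text{ linked to its successor}}v_a.\tag{4}$$

The links split the accesses into chains. We charge the online cost in two cases.

**Case 1: $a$ is linked to its successor.** If the successor finds the copy present online, then $\beta u_a\le cv_a$. Otherwise the lease has expired, so $v_a\ge\theta$ and $\beta u_a+1\le cv_a$ by Observation 2. Thus $cv_a$ pays for the lease and for a single transfer at the successor, if one is needed.

**Case 2: $a$ ends a chain.** We charge $\beta u_a\le\beta\theta$ to the first access of that chain. Dummy accesses receive at most $k\alpha\le k$ in total.

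Now consider a request $r$. Let $Z$ be the set of its items whose accesses start a chain. The schedule $\mathcal O$ must transfer all of $Z$ at $r$, so its transfer cost satisfies $O_r\ge\alpha|Z|$. Online misses outside $Z$ have been paid for in Case 1.

- In roaming mode, the remaining charge is at most $(1+\beta\theta)|Z|=c\alpha|Z|\le cO_r$.
- In home mode, one option for the algorithm is to send from $s_1$ the packages used by $\mathcal O$, and to send the other missing items individually. The remaining charge is thus at most $O_r+\beta\theta|Z|\le cO_r$.

Adding these charges and comparing (3) with (4) proves the theorem. ∎

The roaming analysis uses only that every item transferred by $\mathcal O$ costs at least $\alpha$. It therefore holds even if $\mathcal O$ may send arbitrary packages at arbitrary times. So the failure of the claimed bound $2/\alpha>1+1/\alpha$ does not depend on our two transfer rules.

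The next theorem is our main result.

**Theorem 2.** *Suppose that all packages are available. For every $c<R(\alpha)$, there are $m$ and $k$ for which no deterministic online algorithm is $c$-competitive.*

The proof has two phases. Phase I uses $c<H(\alpha)$ to force the algorithm to give up its spare copies, which leaves many items scattered. Phase II uses $c<1+1/\alpha$ and requests sets of items that the algorithm can no longer pack.

**Parameters.** We may assume $c>1$. Take $n,\beta,\theta$ from (1). Since $c<H(\alpha)$, we have $(c-\beta)\theta<1$. Put
$$\delta=\min\Big\{n+1-c,\ \frac{1-(c-\beta)\theta}{\theta}\Big\}\in(0,1],\qquad L=\lceil cn\rceil+1.$$
Since $c<1+1/\alpha$, we can choose integers $\Lambda\ge4$ and $K$ with
$$\rho:=\Big(1+\frac1\alpha\Big)\frac{\Lambda-3}{\Lambda-2}>c\Big(1+\frac{\Lambda}{K\alpha}\Big).\tag{5}$$
Let $M\ge3wL/\delta$ be an integer that is large enough for Lemma 2 below, and let $k=M^2$. The servers are $s_1$, a *pool* of $M$ servers, and $Kk$ servers reserved for Phase II.

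Suppose that $\mathcal A$ is $c$-competitive on this system, with additive constant $b$. Deletions that $\mathcal A$ has planned for time $t$ occur before a request at time $t$.

By never deleting, an offline schedule can serve any sequence up to time $t$ at cost at most $mk(t+1)$. Hence $\mathcal A$ makes only finitely many transfers in bounded time. Every request that the adversary issues in reaction to $\mathcal A$ forces a transfer, so the constructions below are well defined.

**Phase I.** At time 0, request each item alone at a pool server, using each pool server for $M$ items.

Each item has at most $n$ *active* servers, one of which is its *anchor*. Initially, the server just used is its anchor and its only active server. An item with fewer than $n$ active servers is *filling*. An item with $n$ active servers is *in a round*, and every round starts with no server marked.

At every instant, the adversary repeatedly applies the first applicable rule below.

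1. **End.** If a round has lasted at least $\theta$ and has a marked server, end it. Only the marked servers stay active, and one of them becomes the anchor. The item then starts filling or, if all $n$ servers were marked, starts a new round.
2. **Repair.** If $\mathcal A$ lacks an item at one of its active servers, request the item alone there. If the item is in a round, mark that server for the item.
3. **Fill.** Suppose that $w$ filling items have the same anchor and that $\mathcal A$ has at most $L$ copies of each. Request them together at a pool server where $\mathcal A$ holds none of them and which is active for fewer than $2nM$ items. This server becomes active for all $w$ items.

The server needed by Fill exists. The first condition excludes at most $wL<M/2$ servers, and the second excludes at most $nk/(2nM)=M/2$. Since Repair has priority, the chosen server was not already active for any of the $w$ items. No server is ever active for more than $2nM+w$ items.

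Call a moment *settled* if no rule applies. At such a moment, $\mathcal A$ holds every item at all of its active servers. An item in a round is *bare* if $\mathcal A$ has no other copy of it. Phase I stops at the first settled moment with at least $\delta k/3$ bare items.

**Lemma 1.** *Phase I stops by a time $T$ that depends only on $b$ and the parameters above.*

*Proof.* Suppose that it is still running at time $T$. Close the sequence with one single-item request at time $T$, which costs an offline schedule at most 1.

Define an offline schedule $\mathcal O$ as follows. It serves the initial requests individually and deletes the copies at $s_1$. While an item is filling, $\mathcal O$ keeps it at all its active servers. It serves each Fill request by one package from the common anchor, at cost $\alpha$ per item. At the start of a round, it retains only the copies at the servers that will be marked in that round. If none will be marked, which can happen only in an unfinished round, it retains the anchor. This schedule is feasible and needs no transfer for a Repair request.

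Assign to each item a *nominal* online cost, consisting of:

- rent at rate $n+1$ during rounds, and at rate $L$ while filling;
- 1 for each server marked in a round;
- $\alpha$ for each Fill request that contains the item.

The true transfer cost of $\mathcal A$ is at least the nominal one. At a settled moment, the true rent rate can fall short for two kinds of item. There are fewer than $\delta k/3$ bare items, each short by 1. There are at most $(w-1)M$ filling items with at most $L$ copies, each short by at most $L$. Since $wML\le\delta k/3$, we obtain
$$\mathrm{cost}(\mathcal A)\ge\text{total nominal cost}-\tfrac23\delta kT.\tag{6}$$

The *surplus* of an item is its nominal cost minus $c$ times its share of the cost of $\mathcal O$. Each Fill request contributes $-(c-1)\alpha=-\beta\theta$. We bound the surplus over each kind of interval.

**Case 1: filling.** Rent contributes at rate at least $L-cn\ge\delta$.

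**Case 2: a completed round.** Let it have length $\ell\ge\theta$ and $j\ge1$ marked servers. Include the at most $n-j$ Fill requests that follow it before the next round. The surplus is at least
$$(n+1)\ell+j-cj\ell-(n-j)\beta\theta.$$
Either $\ell=\theta$, or the round ended at its first mark and $j=1$. In both situations, $n\beta=n+1$ shows that this expression equals
$$(n+1-c)(\ell-\theta)+j\big(1-(c-\beta)\theta\big)\ \ge\ \delta\ell.\tag{7}$$

**Case 3: an unfinished round of length $\ell$.** If it has no mark, its surplus is $(n+1-c)\ell\ge\delta\ell$. Otherwise $\ell<\theta$, and its surplus is at least $-cn\theta\ge\delta\ell-(cn+1)\theta$.

The initial request and the first $n-1$ Fill requests contribute at least $-c-(n-1)\beta\theta$. Hence every item has surplus at least $\delta T-C$, where $C$ is independent of $T$. By (6),
$$\mathrm{cost}(\mathcal A)-c\cdot\mathrm{OPT}\ge\tfrac13\delta kT-Ck-c.$$
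This exceeds $b$ for large $T$, a contradiction. ∎

Let $B$ be the set of bare items when Phase I stops.

**Lemma 2.** *If $M$ is large enough in terms of $n,w,\delta,K$, there is a list $\mathcal F$ of $Kk$ subsets of $B$, each of size $w$, with the following properties. No server of $\mathcal A$ holds two items of the same set, and no two sets in the list share two items.*

*Proof.* Choose the sets one at a time. Call a pair of items of $B$ *forbidden* if they share an active server or lie in a set that has already been chosen. There are at most
$$kn(2nM+w)+Kkw^2=O(k^{3/2})$$
forbidden pairs, while $|B|\ge\delta k/3$. A uniformly random $w$-subset of $B$ therefore contains a forbidden pair with probability $O(k^{-1/2})$. For large $M$ this is below 1, so another set can be chosen. Bare items are stored only at their active servers, which gives the first property. ∎

**Phase II.** Give each $F\in\mathcal F$ its own reserved server $s_F$. All further requests at $s_F$ are for subsets of $F$, and there are no further requests at $s_1$ or in the pool.

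From now on, $\mathcal A$ pays 1 for every item that it transfers. Indeed, transfers are on demand, so $s_1$ and the pool gain no copies, and each $s_{F'}$ only ever holds items of $F'$. By Lemma 2, no server other than $s_F$ ever holds two items of $F$.

Phase II consists of $Q$ periods of length $\Lambda$. At the start of each period, and once more after the last one, request every $F$ at $s_F$. During the first $\Lambda-2$ time units of a period, the adversary also applies the following rule to each $d\in F$: whenever $\mathcal A$ deletes $d$ from $s_F$ less than $\alpha$ after its latest request there, request $d$ alone at $s_F$ immediately.

Fix $F$, an item $d\in F$ and a period. Let $u\le\Lambda-2$ be the time from the start of the period to the last request for $d$ at $s_F$ within it. Consider what $\mathcal A$ pays for this copy after the opening request, up to and including the opening request of the next period.

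**Lemma 3.** *This cost is at least $\rho(u+\alpha)$.*

*Proof.* Up to time $u$, the algorithm pays rent $u$. It also pays for at least $u/\alpha$ transfers, because consecutive requests are less than $\alpha$ apart. This totals at least $(1+1/\alpha)u$.

**Case 1: the copy survives until time $u+\alpha$.** Either it stays to the end of the period, for further rent at least $2\ge1+\alpha$, or it must be fetched when the next period opens. The further cost is at least $1+\alpha$ either way. The total is at least $(1+1/\alpha)(u+\alpha)$.

**Case 2: the copy is deleted earlier.** No request followed, so the deletion occurred at time $\Lambda-2$ or later. Hence $u\ge\Lambda-3$, and $u\ge\frac{\Lambda-3}{\Lambda-2}(u+\alpha)$. ∎

*Proof of Theorem 2.* Let $U$ be the sum of $u+\alpha$ over all sets, their items and all periods. Then $U\ge QKk\alpha$, and Lemma 3 gives $\mathrm{cost}(\mathcal A)\ge\rho U$.

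For the full sequence we use a different offline schedule from that of Lemma 1. It deletes nothing during Phase I, and afterwards keeps only the copies at $s_1$ permanently. In each period it sends every $F$ from $s_1$ as one package, and keeps each delivered copy for its time $u$. Consequently,
$$\mathrm{OPT}\le mk(T+1)+Kkw+kQ\Lambda+U\le mk(T+1)+Kkw+\Big(1+\frac{\Lambda}{K\alpha}\Big)U.$$
By (5), $\mathrm{cost}(\mathcal A)-c\cdot\mathrm{OPT}$ exceeds $b$ once $Q$ is large enough. This is a contradiction. ∎

### 4.2 Complexity Analysis

All leases of an item have the same length on its clock, so they expire in the order in which they were granted. A linked list and a timer for each item therefore suffice. LeaseCache uses $O(mk)$ space, and an amortised constant number of list and timer operations per requested item. For fixed $W$, the cheapest cover in home mode is found in constant time once the available packages are known.

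## 5 Performance Studies

The studies in this section are analytical.

### 5.1 Impact of Discount Factor $\alpha$

If $\alpha\ge1/2$ and $2\le c<1+1/\alpha$, then $\alpha g(c)=\alpha(c-1)(2c/3-1)<1$. If $\alpha<1/2$ and $c=1+1/\alpha$, then $\alpha g(c)=c/\beta-1\ge5/4$. So $R(\alpha)=1+1/\alpha$ for $\alpha\ge1/2$, and $R(\alpha)=H(\alpha)$ otherwise.

The left limit of $g$ at an integer $n\ge3$ is $(n-1)(n-2)$. Solving a quadratic on $[n,n+1)$ therefore gives
$$R(\alpha)=\begin{cases}1+\dfrac1\alpha,&\dfrac1\alpha\le2,\\[3mm] \max\left\{n,\ 1+\dfrac{1+\sqrt{1+4n(n+1)/\alpha}}{2n}\right\},&(n-1)(n-2)<\dfrac1\alpha\le n(n-1),\quad n\ge3.\end{cases}$$

The jumps of $g$ produce the plateaus. For example, $R=3$ on $[2/5,1/2]$ and $R=4$ on $[5/33,1/6]$.

| $\alpha$ | 1 | 0.8 | 0.6 | 0.5 | 0.4 | 0.25 | 0.1 | 0.01 |
|---|---|---|---|---|---|---|---|---|
| $2/\alpha$ [1] | 2 | 2.5 | 3.33 | 4 | 5 | 8 | 20 | 200 |
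| $R(\alpha)$ | 2 | 2.25 | 2.67 | 3 | 3 | 3.48 | 4.66 | 11.49 |

Finally, $g(c)-(c-1)(c-2)=(c-1)(n+1-c)/(n+1)$ lies in $[0,1]$. It follows that
$$\frac1\alpha-1\le(H-1)(H-2)\le\frac1\alpha.$$
Hence $R(\alpha)<2+\alpha^{-1/2}$ for all $\alpha$, and $R(\alpha)=\alpha^{-1/2}+3/2+O(\sqrt\alpha)$ as $\alpha\to0$.

### 5.2 Impact of Minimum Support $\gamma$

In [1], a pair may be packed only if it accounts for at least a fraction $\gamma$ of the pair requests so far. Theorem 1 holds for every $\gamma$.

Theorem 2 holds whenever $\gamma\le1/k^2$, with $k$ as in its proof. To see this, note that $T$ and $Q$ can be fixed in advance from $b$ and the parameters. The construction then contains at most $N=kn(T/\theta+1)+Kk(Q+1)$ pair requests. Precede it, at time 0, by $\lceil N\rceil$ requests at $s_1$ for every pair. These requests cost nothing and change no copies. They keep the support of every pair at least $1/k^2$ for the rest of the sequence.

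### 5.3 Impact of Proactive Replication

Phase II relies on transfers being made on demand. Allowing early single transfers can nevertheless help only a little.

**Corollary 1.** *Suppose that all packages are available, and that both schedules may also copy a single item between any two servers at any time, at cost 1. Then the optimal deterministic ratio lies in $[1+\alpha^{-1/2},\,R(\alpha)]$, an interval of length less than 1.*

*Proof.* In the proof of Theorem 1, an item of $Z$ may now have reached the server by an early single transfer, made since the previous access there. Count that transfer in $O_r$. No transfer is counted twice, and the proof goes through.

For the lower bound, let $1<c<1+\alpha^{-1/2}$. Run Phase I without ever stopping, using
$$n=\lfloor c\rfloor+1,\qquad\beta=1,\qquad\theta=(c-1)\alpha,\qquad\delta=\min\Big\{n-c,\ \frac{1-(c-1)\theta}{\theta}\Big\}>0,$$
and define $L$, $M$ and $k$ as before. Use nominal rent $n$ during rounds, so that bare items cause no shortfall. The left side of (7) becomes $(n-c)(\ell-\theta)+j(1-(c-1)\theta)$, which is again at least $\delta\ell$. The rest of Lemma 1 is unchanged, with $n$ in place of $n+1$. It places no restriction on when $\mathcal A$ copies, so it yields a contradiction. ∎

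### 5.4 Impact of Randomisation

We return to the model of Section 3. Let $z>0$ be the solution of $(z-1)e^z+1=\alpha$, and put $y=1/(1-e^{-z})$. As $\alpha\to0$, we have $z=\sqrt{2\alpha}+O(\alpha)$, and so $y=(2\alpha)^{-1/2}+O(1)$.

**Theorem 3.** *If all packages are available, the optimal randomised ratio against an oblivious adversary lies in $[y,\,y+1]$.*

*Proof.* **Upper bound.** Keep the copies at $s_1$ permanently, which costs at most $\mathrm{OPT}$, and fetch as in home mode. At every other access, draw an independent lease in real time, and delete the copy when the lease expires. The lease exceeds $t$ with probability
$$q(t)=y-(y-1)e^t\quad(0\le t\le z),\qquad q(t)=0\quad(t>z).$$

Link accesses as in Theorem 1. For a link of real length $v$, the expected rent plus the probability of a miss is
$$\int_0^vq(t)\,dt+1-q(v)=y\min\{v,z\}\le yv.$$
The last lease of a chain has mean $yz-1=(y-1)\alpha$. A request is therefore charged at most $O_r+(y-1)\alpha|Z|\le yO_r$ in expectation. The expected total cost is at most $(y+1)\,\mathrm{OPT}$.

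**Lower bound.** Take a set $F$ of $w$ items, $N$ servers besides $s_1$, and $Q$ periods of length $\Lambda$. Request $F$ at all $N$ servers at the start of each period, and once more at the end.

Independently for each item, server and period, issue single requests at the points of a rate-1 Poisson process. Stop when time $z$ passes without a request, or when the period has lasted $\Lambda-1$. Let $\sigma$ be the stopping time. Without the cut-off at $\Lambda-1$, its mean $E$ satisfies $E=(1-e^{-z})(1+E)$, so $E=e^z-1$, and the last request occurs at time $\sigma-z$.

Before $\sigma$, any online algorithm pays for this copy at expected rate at least 1. It pays rent if it holds the copy, and otherwise it misses at rate 1. After $\sigma$ it pays at least $\alpha$ more, either as rent during the last time unit or as a share of the next transfer. Its expected cost per copy and period is thus at least $\alpha+\mathbb E\sigma$, which tends to $\alpha+e^z-1$ as $\Lambda\to\infty$.

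An offline schedule keeps $F$ at $s_1$, sends packages, and holds each copy until its last request in the period. Apart from the closing requests, it pays at most $\alpha+e^z-1-z+\Lambda/N$ in expectation per copy and period. Choosing $\Lambda$, then $N$, then $Q$ large, the ratio of expected costs approaches
$$\frac{\alpha+e^z-1}{\alpha+e^z-1-z}=\frac{ze^z}{ze^z-z}=y.$$
Since the input distribution does not depend on the algorithm, no randomised algorithm has a smaller ratio. ∎

## 6 Conclusion

We determined how far the ratio $2/\alpha$ of PackCache can be improved. With on-demand transfers and a common source for each package, the optimal deterministic ratio is exactly $R(\alpha)$. It depends on the price list only through the best price per item. A permanent home server is unnecessary for $\alpha\ge1/2$, whereas below $1/2$ keeping one is an optimal strategy. The exact ratio remains open for a fixed number of items or a fixed minimum support. Closing the additive gaps for proactive and randomised algorithms is also open.
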